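# How Much Is Lost in Backpropagation? A Square-Root Law for One Pass Through a Gaussian LM Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Godey and Artzi (2026) showed that backpropagation through a language model (LM) head of width $D$ discards most of the norm of the $V$-dimensional logit gradient. We determine how much of this signal no procedure can recover from one exact full-batch backward pass. We assume $V$ equally frequent contexts and tokens, Gaussian hidden states and head, and unlimited computation; the lower bounds take $V$ to be a power of two. Against smoothed class-based models with $r$ token classes per context, the minimax excess loss is
$$\log_+\frac{V\min(r,D)}{D^2}\ \pm\ O(\log\log V)\quad\text{nats}.$$
Against uniformly smoothed softmax models of width 2 or 3, it is $\log_+(V/D^2)\pm O(\log\log V)$. Thus the ratio $V/D$ governs unstructured languages, while the threshold for simple patterns is $D\approx\sqrt V$. For the upper bound, we recover the action of the logit gradient on all sets of up to about $D^2$ tokens at once. For the lower bound, we construct languages that a narrow head fits almost perfectly, yet on which one pass gives almost no advantage over uniform prediction.

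## 1 Introduction

An LM head maps a hidden state of dimension $D$ to logits over a vocabulary of size $V\gg D$. This restricts the distributions that the model can express (Yang et al., 2018). Godey and Artzi (2026) argue that it also restricts what the model can learn. They prove, under conditions on the data, that the logit gradient has rank close to $V$, while a gradient step changes the logits by a matrix of rank at most $2D$. They measure that 95–99% of the gradient norm lies in the null space of the transposed head.

These results concern a linear projection. A better optimizer could process the gradients nonlinearly and might reconstruct the missing part. The strongest form of the bottleneck claim would exclude this: it would give a simple pattern that cannot be learned from the backpropagated signal by any method.

We prove that form of the claim for a single backward pass, and find where it stops being true. Throughout, there are $V$ equally frequent contexts and tokens, and computation is unlimited. The lower bounds take $V$ to be a power of two.

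Our contributions are:

- A recovery theorem. At Gaussian parameters, one pass approximately determines the action of the logit gradient on every set of at most $D^2/\operatorname{polylog}V$ tokens, however large $V$ is.
- A lower bound against every way of using the pass. It holds for all data-independent parameters that single out no token or context, in the sense of having small leverage.
- The resulting minimax excess loss at Gaussian parameters, up to an additive $O(\log\log V)$, against smoothed class-based models and smoothed softmax models of width 2 or 3.
- The threshold $D\approx\sqrt{rV}$, up to logarithmic factors, for competing from one Gaussian pass with softmax models of width $r\le V/2$ and logits bounded by $\log V$.

## 2 Theoretical Overview

This section explains the results. Appendix A gives the formal statements and Appendix B the proofs.

**Problem Setup.** As in Godey and Artzi's analysis, the hidden states $H$ and the head $W$ are free parameters. A *balanced language* has $V$ equally frequent contexts and a doubly stochastic next-token matrix $N\in\mathbb R^{V\times V}$. Their SpamLang, with the previous token as context, is the case $N=I$. Let $\sigma$ be the row-wise softmax and $P=\sigma(HW^\top)$. One backward pass returns
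$$\nabla_H\mathcal L=\tfrac1V(P-N)W,\qquad \nabla_W\mathcal L=\tfrac1V(P-N)^\top H. \tag{1}$$
A *decoder* is any procedure that receives $H$, $W$ and these two matrices. One step of gradient descent, Adam or Muon is a decoder.

### 2.1 Compression: the Rank View

If $N=I$ and $P$ is uniform, every matrix of rank $2D<V-1$ is at operator-norm distance at least 1 from $P-N$. Yet $NW$ identifies $N$ among all permutation matrices as soon as the rows of $W$ are distinct. A large residual therefore need not mean that information is missing.

Two standard tools recover more. Compressed sensing handles contexts with up to about $D$ likely continuations. Two-sided sketching handles languages of rank up to about $D$. Now suppose contexts and tokens fall into matched groups of size $m$, and each context predicts a uniform token from its group. This language has $m$ continuations per context and rank $V/m$. Neither tool applies when $D\ll m\ll V/D$. In the presence of a small amount of arbitrary noise, the dividing line turns out to be $m\approx D^2$.

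### 2.2 Recovery: a Gaussian Head Resolves $D^2$ Tokens

> **Result 1 (informal; Proposition A.1).** For a balanced language, one pass at Gaussian parameters yields, with high probability, a matrix $\hat N$ such that
> $$\|(N-\hat N)y\|_2^2\lesssim \frac{\log^{3/2}V}{D}\,\|y\|_1\|y\|_2\qquad\text{for all }y\in\mathbb R^V.$$

For the indicator $y$ of $m$ tokens, the right side is about $(\sqrt m/D)\|y\|_2^2$. The bound holds for all $y$ simultaneously, so a decoder can search for good token groups without overfitting the sketch.

The proof uses the two gradients in different roles. After large entries are removed, the hidden-state gradient gives a low-dimensional, piecewise linear set of candidates for $Ny$. The head gradient selects the right candidate.

### 2.3 Loss: Larger Patterns Can Be Hidden

> **Result 2 (informal; Proposition A.4 and Corollary A.5).** Let $D\le\sqrt V/\operatorname{polylog}V$. There is a distribution on balanced languages of entropy $2\log D+O(\log\log V)$ that a softmax model of width $O(\log V)$ fits to within $o(1)$ nats. After one pass at Gaussian parameters, every decoder still has expected loss at least $\log V-o(1)$.

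We take matched groups of size slightly above $D^2$ and move a vanishing share of each context's probability to about $D\log V$ random tokens. This barely changes the cross-entropy. However, the random weights on those tokens have enough freedom to imitate the effect of the groups on both gradients in (1).

The proof needs only an upper bound on leverage. Up to centering, the leverage of a token is the fraction of the squared norm of its one-hot vector that survives projection onto the head. It is a per-token counterpart of the quantity that Godey and Artzi measure.

### 2.4 The Two Bounds Meet

> **Result 3 (informal; Theorem A.6 and Corollary A.7).** For balanced languages and one pass at Gaussian parameters, the minimax excess loss is as follows.

| Comparison class | Excess loss |
|---|---|
| All predictors | $\log(V/D)\pm O(\log\log V)$ |
| Smoothed class-based, $r\le D$ classes per context | $\log_+(rV/D^2)\pm O(\log\log V)$ |
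| Smoothed softmax, width 2 or 3, any logits | $\log_+(V/D^2)\pm O(\log\log V)$ |
| Softmax, width $r\le V/2$, logits bounded by $\log V$ | Constant or more below $D\approx\sqrt{rV}$ and vanishing above it, up to logarithmic factors in $D$ |

## 3 Related Works & Discussion

**Softmax and Gradient Bottlenecks.** Yang et al. (2018) and Basri and Jacobs (2026) study what a narrow head can express. The closest work is Godey and Artzi (2026), whose residual bound applies to updates of rank at most $2D$. Murugan (2026) tests their causal claim experimentally. He points out that the component lost to the hidden states still trains the head, and that SpamLang confounds vocabulary size with data coverage. Our lower bound is subject to neither objection, since the decoder receives both gradients and they are exact.

**Learning from Matrix–Vector Products.** A pass supplies $D$ products with $N$ and $D$ with $N^\top$. Such products are known to suffice for low-rank approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017) and sparse approximation (see Musco and Ramesh, 2026). The global operator-norm bound in Proposition A.1 is essentially a combination of these two techniques, and is informative only for $D>\sqrt V$. To our knowledge, the local bound in Result 1 and the matching lower bound are new.

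Amsel et al. (2025) approximate a matrix from a finite family $\mathcal F$ using $\tilde O(\sqrt{\log|\mathcal F|})$ adaptive products. Their guarantee is relative error in Frobenius norm. It does not control cross-entropy, because noise of small total probability can dominate that norm.

**Borrowed Techniques.** Step 1 of our recovery proof is a form of the width estimate of Kashin (1977) and Garnaev and Gluskin (1984). Recovery within the range of a piecewise linear map follows Bora et al. (2017); here the map is built from the other gradient. The lower bound uses the tangent-space sampling estimate of Candès and Recht (2009) to hide a matrix. Class-based language models go back to Brown et al. (1992).

**Discussion & Limitations.** The results describe the information in one pass. They give no lower bound on the length of a training run, in which the head adapts to the data. Adaptivity can be powerful: Jambulapati et al. (2018) recover spectral approximations of graph Laplacians from polylogarithmically many adaptive products.

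Our decoders are not claimed to be efficient, and the logarithmic factors are too large for numerical predictions at current model sizes. Three cases remain open: unequal frequencies, the law for unbounded logits at widths above 3, and the leading constant for unsmoothed models of width 2 or 3, which we place between $1/5$ and $1$.

## 4 Conclusion

One backward pass through an LM head can destroy an easily expressed pattern beyond the reach of any decoder. For balanced languages, Gaussian parameters and the simplest comparison classes, the worst-case cost is about $\log_+(V/D^2)$ nats. When $D$ exceeds $\sqrt V$ by a polylogarithmic factor but is still $o(V)$, projection discards almost all of the gradient norm, yet the pass determines $P-N$ with vanishing operator-norm error.

## A Theoretical Analysis

### A.1 Setup: Notation and Excess Loss

Let $V$ exceed a sufficiently large absolute constant, and let $1\le D\le V$. Write $\ell=\log V$ and $\log_+x=\max(0,\log x)$. The letters $C,c$ denote positive absolute constants that may change between lines. We write $\Pi_E$ for orthogonal projection onto a subspace $E$, and $U=\mathbf 1\mathbf 1^\top/V$.

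A *predictor* is a row-stochastic $V\times V$ matrix $Q$. A matrix is *balanced* if it is doubly stochastic. The loss of $Q$ on a balanced language $N$ is
$$\mathcal L_N(Q)=-\frac1V\sum_{i,j}N_{ij}\log Q_{ij}.$$
Its minimum is the entropy $\mathcal L_N(N)$.

Given $H,W\in\mathbb R^{V\times D}$, the gradients (1) are equivalent to $(NW,N^\top H)$. A decoder is therefore a measurable, possibly randomized function of $(H,W,NW,N^\top H)$. The parameters are *Gaussian* if their entries are independent standard normal variables, independent of $N$. Rescaling $H$ or $W$ by a nonzero constant changes nothing below.

For a class $\mathcal P$ of predictors, the minimax excess loss at Gaussian parameters is
$$\mathcal R(\mathcal P)=\inf_{\text{decoders}}\ \sup_{N\text{ balanced}}\ \Big(\mathbb E\,\mathcal L_N(Q)-\inf_{P\in\mathcal P}\mathcal L_N(P)\Big).$$
The decoder's output $Q$ may be any predictor. Taking $N=U$ shows that $\mathcal R(\mathcal P)\ge0$ whenever $U\in\mathcal P$. We use the following classes.

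- $\mathcal C_r$ consists of the *smoothed class-based models*. For some partition of the vocabulary, each row is a mixture of the uniform distribution and the uniform distributions on at most $r$ parts. The class $\mathcal C_V$ contains all predictors.
- $\mathcal M_w$ consists of the *smoothed softmax models* $(1-\alpha)\sigma(L)+\alpha U$, with $\operatorname{rank}L\le w$ and $\alpha\in[0,1]$. Its subclass with $\alpha=0$ is $\mathcal M_w^0$.
- $\mathcal B_r$ consists of the models $\sigma(L)$ with $\operatorname{rank}L\le r$ and $\max_{i,j}|L_{ij}|\le\ell$.

### A.2 What One Pass Preserves

**Proposition A.1 (Local recovery; proof in B.1).** *There are an absolute constant $C_0\ge1$ and a decoder with the following property. Put $\theta=C_0\ell^{3/2}/D$. For every balanced $N$, with probability at least $1-1/V$ over Gaussian parameters, the decoder outputs a balanced $\hat N$ satisfying*
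$$\|(N-\hat N)y\|_2^2\le\min\big(\theta\|y\|_1\|y\|_2,\ \theta^2V\|y\|_2^2\big)\qquad\text{for all }y\in\mathbb R^V. \tag{2}$$

Since $P$ is known, $P-\hat N$ estimates $P-N$ with the same error.

**Proposition A.2 (Proof in B.2).** *For $1\le r\le V$,*
$$\mathcal R(\mathcal C_r)\le\log_+\frac{V\min(r,D)}{D^2}+4\log\ell+C,\qquad \mathcal R(\mathcal M_3)\le\log_+\frac V{D^2}+4\log\ell+C.$$

### A.3 What One Pass Destroys

Let $K\ge2$ and $r\ge1$ be integers with $rK\mid V$. Partition the tokens into equal classes $J_{g,b}$, indexed by $g\in[r]$ and $b\in[K]$. For each $g$, give every context $i$ a label $a_{ig}\in[K]$, using each label $V/K$ times. Define the *pattern*
$$S_{ij}=\frac KV\,\mathbf 1\Big[j\in\bigcup_{g}J_{g,a_{ig}}\Big].$$
It is balanced, and $\|S\|_F^2=K$. For $0<\varepsilon\le1/2$, an *$(r,K,\varepsilon)$-language* is a matrix $N=(1-\varepsilon)S+\varepsilon S'$ with $S$ a pattern and $S'$ balanced.

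These languages pose little difficulty for expressivity when $\varepsilon$ is small.

**Proposition A.3.** *Let $N$ be an $(r,K,\varepsilon)$-language.*

1. *Its entropy is at least $(1-\varepsilon)\log(V/K)$.*
2. *The infimum of its loss over $\mathcal C_r$ is at most $\log(V/K)+\varepsilon\log(eK/\varepsilon)$. For $r=1$, the same holds over $\mathcal M_2$.*
3. *Suppose $\mathbb R^w$ contains $K$ unit vectors with pairwise inner products at most $1-\delta$, where $\delta>0$. Then a softmax model of width $rw$, with logits bounded by $\beta=2\ell/\delta$, has loss at most $\log(V/K)+1/V+2\beta\varepsilon$.*

*Proof.* Part 1 follows from concavity of entropy.

For part 3, call the vectors $v_1,\dots,v_K$. Set $L_{ij}=\beta\langle v_{a_{ig}},v_b\rangle$ for $j\in J_{g,b}$. This matrix has rank at most $rw$. In each row, the $V/K$ tokens in the support of $S$ have logit $\beta$, and the others have logit at most $\beta-2\ell$. Each supported token costs at most $\log(V/K)+1/V$, and any other token costs at most $2\beta$ more.

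For part 2, the predictor $(1-\varepsilon)S+\varepsilon U\in\mathcal C_r$ has loss at most
$$(1-\varepsilon)\log\frac{V}{(1-\varepsilon)K}+\varepsilon\log\frac V\varepsilon\le\log\frac VK+\varepsilon\log\frac{eK}\varepsilon.$$
For $r=1$, take distinct $v_b$ on the unit circle, as in Godey and Artzi's top-1 construction. Then $\sigma(L)\to S$ as $\beta\to\infty$. ∎

Let $\mathcal H$ be the span of $\mathbf 1$ and the columns of $H$, and define $\mathcal W$ likewise. We say that $(H,W)$ has *leverage at most $\tau$* if $\|\Pi_{\mathcal H}e_i\|_2^2\le\tau$ and $\|\Pi_{\mathcal W}e_i\|_2^2\le\tau$ for all $i$.

**Proposition A.4 (Hidden patterns; proof in B.3).** *For $r,K,\varepsilon$ as above and $\tau\ge1/V$, there is a distribution on $(r,K,\varepsilon)$-languages with the following property. For every fixed $(H,W)$ of leverage at most $\tau$ and every decoder,*
$$\mathbb E\,\mathcal L_N(Q)\ge(1-\varepsilon)\log V-C\Big(\frac{K\tau^2V\ell^2}{\varepsilon^2r}+\sqrt{K/V}\Big). \tag{3}$$

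For Gaussian parameters, the centered columns of each matrix span a uniformly random subspace of $\mathbf 1^\perp$ of dimension at most $D$. By concentration on the sphere and a union bound, the leverage is at most $C(D+\ell)/V\le CD\ell/V$ with probability at least $1-1/V$. Losses are nonnegative, so conditioning on this event gives
$$\mathbb E\,\mathcal L_N(Q)\ge(1-\varepsilon)\log V-C\Big(\frac{KD^2\ell^4}{\varepsilon^2rV}+\sqrt{K/V}\Big). \tag{4}$$

**Corollary A.5.** *Let $V$ and $r\le D$ be powers of two, with $rV/(D^2\ell^9)\ge2$. Let $K$ be the largest power of two not exceeding this ratio. There is a distribution on balanced languages such that:*

- *each language has entropy $\log(V/K)\pm O(1/\ell)$;*
- *each is fitted to within $O(1/\ell)$ by a model in $\mathcal C_r$, and by a softmax model of width $O(r\ell)$ with logits bounded by $4\ell$;*
- *at Gaussian parameters, every decoder has expected loss at least $\log V-O(1/\ell)$.*

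*Proof.* Since $r\le D$, we have $rK\le V/\ell^9$, so $rK\mid V$. Take $\varepsilon=\ell^{-2}$ in (4) and Proposition A.3. Normalized random sign vectors give $\delta=1/2$ in dimension $O(\log K)$. ∎

### A.4 The Square-Root Law

**Theorem A.6.** *Let $V$ be a power of two, and let $1\le r,D\le V$ and $w\in\{2,3\}$. With absolute implied constants,*
$$\mathcal R(\mathcal C_r)=\log_+\frac{V\min(r,D)}{D^2}\pm O(\log\log V),\qquad \mathcal R(\mathcal M_w)=\log_+\frac V{D^2}\pm O(\log\log V).$$
*Without smoothing, $\mathcal R(\mathcal M^0_w)$ lies between $\frac15\log_+(V/D^2)$ and $\log_+(V/D^2)$, up to the same additive error.*

*Proof.* The upper bounds follow from Proposition A.2, since $\mathcal R$ is monotone in the class.

For $\mathcal C_r$, let $r_0$ be the largest power of two not exceeding $\min(r,D)$. Corollary A.5, applied with $r_0$, gives
$$\mathcal R(\mathcal C_r)\ge\log K-O(1/\ell)\ge\log\frac{V\min(r,D)}{D^2}-9\log\ell-C.$$
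If the corollary's hypothesis fails, $\mathcal R\ge0$ already gives the claim. For $\mathcal M_w$, use the same languages with $r_0=1$ and Proposition A.3(2).

For $\mathcal M_w^0$, let $K$ be the largest power of two with $K^5\le V/(D^2\ell^6)$. Again we may assume that $K\ge2$. Take $r=1$ and $\varepsilon=1/(K^2\ell)$. By (4), every decoder has expected loss at least $\log V-C$. Equally spaced points on the circle allow $\delta=8/K^2$. Proposition A.3(3) then gives a width-2 model of loss at most $\log(V/K)+1$. ∎

**Corollary A.7.** *Let $V$ be a power of two and $1\le r\le V/2$. Then*
$$\mathcal R(\mathcal B_r)\le C\ell^{5/2}\sqrt{rV}/D,$$
*and this bound is attained by a decoder with output in $\mathcal B_r$. If $D\le\sqrt{rV}/\ell^{9/2}$, then $\mathcal R(\mathcal B_r)\ge\log2-O(1/\ell)$.*

*Proof.* An admissible logit matrix $L$ has nuclear norm at most $\sqrt r\,V\ell$. When (2) holds,
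$$|\mathcal L_N(\sigma(L))-\mathcal L_{\hat N}(\sigma(L))|=\frac{|\langle N-\hat N,L\rangle|}{V}\le\theta\ell\sqrt{rV}.$$
Output a minimizer of $\mathcal L_{\hat N}$ over $\mathcal B_r$. Failure of (2) adds only $O(\ell/V)$ to the expected loss.

For the lower bound, round $r$ down to a power of two and take $K=2$ and $\varepsilon=\ell^{-2}$. Apply (4), and Proposition A.3(3) with $w=1$ and $\delta=2$. ∎

## B Proofs

We use three published results.

**Fact 1 (Matrix deviation; Liaw et al., 2017).** Let $\Gamma\in\mathbb R^{V\times k}$ be standard Gaussian and let $T\subset\mathbb R^V$ be bounded. Put $\omega(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$, with $g$ a standard Gaussian vector. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T}\big|\|\Gamma^\top x\|_2-\sqrt k\|x\|_2\big|\le C\Big(\omega(T)+t\sup_{x\in T}\|x\|_2\Big).$$
If $T$ is the symmetric convex hull of $V$ vectors of norm at most $\gamma$, then $\omega(T)\le C\gamma\sqrt\ell$.

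**Fact 2 (Shallow cuttings; Matoušek, 1992).** Take $V$ planes in general position in $\mathbb R^3$ and $1\le m\le V$. The points with at most $m$ planes below them can be covered by $O(V/m)$ possibly unbounded simplices, the interior of each meeting at most $m$ planes.

**Fact 3 (Matrix Chernoff; Tropp, 2012).** Let $X$ be a sum of independent positive semidefinite operators of norm at most $R$ on a space of dimension $n$. If $\mathbb EX=\mu I$, then $\Pr[\lambda_{\min}(X)\le\mu/2]\le ne^{-\mu/(8R)}$.

### B.1 Proposition A.1

Balanced matrices have operator norm 1, so any balanced $\hat N$ works if $\theta\ge4$. Assume $\theta<4$. Put $d=\lfloor D/2\rfloor$ and $k=\lfloor cD/\ell\rfloor$, where $c$ is a small constant fixed in Step 3. Choosing $C_0$ large ensures $k\ge1$. No other constant below depends on $C_0$.

Let $W_1,H_1$ be the first $d$ columns of $W,H$. Let $G$ consist of $k$ further columns of $W$, and let $\Gamma$ consist of $d$ further columns of $H$. We use five events, each with failure probability at most $1/(5V)$.

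**Step 1: removing large entries.** Let $N_0$ be the balanced matrix of least Frobenius norm satisfying $N_0W_1=NW_1$ and $N_0^\top H_1=N^\top H_1$. Set $B=N-N_0$.

Each row of $B$ has $\ell_1$ norm at most 2 and lies in $\ker W_1^\top$. The same holds for the columns and $H_1^\top$. Apply Fact 1 to the unit $\ell_1$ ball with $t=C\sqrt\ell$, once for each of $W_1,H_1$. It shows that all rows and columns of $B$ have Euclidean norm at most
$$\gamma=C\sqrt{\ell/D}.$$
Condition on such $W_1,H_1$. Now $B$ is fixed, $G$ and $\Gamma$ are independent Gaussian matrices, and the decoder knows $BG$ and $\Gamma^\top B$.

**Step 2: candidates from the hidden-state gradient.** Apply Fact 1 to $\{B^\top x:\|x\|_1\le1\}$. This gives
$$\|B^\top x\|_2-k^{-1/2}\|G^\top B^\top x\|_2\le C\gamma\sqrt{\ell/k}\le\lambda:=C_1\ell^{3/2}/D\qquad(\|x\|_1\le1).$$
For any $y$ with $\|y\|_2=1$, the minimax theorem gives
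$$\min_{\|a\|_2\le k^{-1/2}}\|By-BGa\|_\infty=\max_{\|x\|_1\le1}\Big(x^\top By-k^{-1/2}\|G^\top B^\top x\|_2\Big)\le\lambda.$$

Choose a minimizer $a$ and put $s(y)=\psi(BGa)$, where $\psi(v)=\operatorname{sign}(v)\max(|v|-\lambda,0)$ acts coordinatewise. If $|v-z|\le\lambda$, then $|z-\psi(v)|\le\min(|z|,2\lambda)$. Since $\|By\|_1\le2\|y\|_1$, we obtain
$$\|By-s(y)\|_2^2\le\min(4\lambda\|y\|_1,\ 4\lambda^2V). \tag{5}$$

The at most $2V$ hyperplanes $(BGa)_i=\pm\lambda$ divide $\mathbb R^k$ into at most $(2V+1)^k$ regions. On the closure of each region, $a\mapsto\psi(BGa)$ is affine. Hence every $s(y)$ lies in a member of a family $\mathcal E$ of at most $(2V+1)^k$ linear subspaces, each of dimension at most $k+1$. The decoder knows $\mathcal E$, which does not depend on $\Gamma$. Condition on $G$.

**Step 3: two uniform estimates for the head gradient.** Take $t=C\sqrt{k\ell}$, large enough for the union bounds below. For $E,E'\in\mathcal E$, the unit sphere of $E+E'$ has $\omega\le\sqrt{2k+2}$. If $c$ is small enough, Fact 1 gives
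$$\|\Gamma^\top z\|_2\ge\tfrac12\sqrt d\,\|z\|_2\qquad\text{for all }E,E'\in\mathcal E,\ z\in E+E'. \tag{6}$$

For $E\in\mathcal E$ and an integer $1\le u\le V$, put $R_u^2=\min(4\lambda u,4\lambda^2V)$ and
$$T_{E,u}=\{By-s:\ \|y\|_1\le u,\ s\in E,\ \|By-s\|_2\le R_u\}.$$
An element $z=By-s$ of this set equals $\Pi_Ez+\Pi_{E^\perp}By$. The first term lies in a ball of radius $R_u$ in $E$. The columns of $\Pi_{E^\perp}B$ have norm at most $\gamma$. Therefore
$$\omega(T_{E,u})\le R_u\sqrt{k+1}+Cu\gamma\sqrt\ell.$$
Fact 1 and a union bound over $E,u$ give
$$\|\Gamma^\top z\|_2\le C\sqrt d\,(R_u+\lambda u)\qquad\text{for all }E,u\text{ and }z\in T_{E,u}. \tag{7}$$

**Step 4: decoding.** Let $\|y\|_2=1$ and $u=\lceil\|y\|_1\rceil\le2\|y\|_1$. Let $\hat s(y)$ minimize $\|\Gamma^\top By-\Gamma^\top s\|_2$ over $s\in\bigcup\mathcal E$. Then
$$\|\Gamma^\top(\hat s(y)-s(y))\|_2\le2\|\Gamma^\top(By-s(y))\|_2.$$
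By (5), (6) and (7), it follows that $\|By-\hat s(y)\|_2\le C(R_u+\lambda u)$.

If $\lambda\|y\|_1\le1$, set $\Phi(y)=N_0y+\hat s(y)$. In this case $\lambda u\le2\min(\sqrt{\lambda\|y\|_1},\lambda\sqrt V)$. Otherwise set $\Phi(y)=0$, and note that $\|Ny\|_2\le1<\lambda\|y\|_1\le\lambda\sqrt V$. In both cases, for an absolute constant $C_2\ge1$,
$$\|Ny-\Phi(y)\|_2^2\le C_2\min(\lambda\|y\|_1,\ \lambda^2V). \tag{8}$$

The decoder outputs the least-norm balanced $\hat N$ that satisfies (8) in place of $N$ on a fixed countable dense set of unit vectors. It outputs $U$ if there is none. On our five events, $N$ itself is feasible. The triangle inequality, continuity and homogeneity then give (2), provided $C_0\ge4C_1C_2$. ∎

### B.2 Proposition A.2

Put $r'=\min(r,D)$ for $\mathcal C_r$, and $r'=1$ for $\mathcal M_3$. Let $m_0=\min(V,1/(\theta^2r'))$, and fix a large absolute constant $\rho\ge1$.

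Call $Y\in\{0,1\}^{V\times V}$ an *$m$-cover* if there is a family $\mathcal J$ of nonempty token sets such that:

- $\sum_{J\in\mathcal J}|J|\le\rho V$;
- each row of $Y$ is the indicator of a disjoint union of at most $r'$ members of $\mathcal J$;
- each row of $Y$ has at most $\rho m$ ones.

**Step 1: likely tokens lie in a cover.** Let $P$ belong to the comparison class, and let $1\le m\le m_0$ be an integer. We claim that $\{(i,j):P_{ij}>1/m\}$ lies in the support of an $m$-cover.

For $P\in\mathcal C_r$, take $\mathcal J$ to be its partition. In each row, the set has fewer than $m$ tokens and is a union of at most $\min(r,m)$ parts. This number is at most $r'$, because $r>D$ implies $m_0\le D$.

For $P\in\mathcal M_3$, write $L_{ij}=\langle h_i,w_j\rangle$ with $h_i,w_j\in\mathbb R^3$. Since $m\le V$, the inequality $P_{ij}>1/m$ implies $\sigma(L)_{ij}>1/m$. In each row, the latter set is empty or is cut out by an open halfspace containing fewer than $m$ of the points $w_j$. Shift these finitely many halfspaces so that no point is on a boundary. Then perturb everything into general position, preserving all memberships.

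Treat upper and lower halfspaces separately. By point–plane duality, and a reflection if needed, each halfspace becomes a point, and its tokens become the planes below that point. Apply Fact 2. For each simplex containing such a point, collect the planes that meet its interior or lie below it. There are at most $2m$ of them. These $O(V/m)$ sets form $\mathcal J$, and each row's set lies in one of them.

**Step 2: the mass of every cover can be estimated.** Assume (2) and let $Y$ be an $m$-cover. Sum over the pairs $(i,J)$ used in $Y$. In each row, $\sum_J|J|^{1/2}\le\sqrt{r'\rho m}$. By Cauchy–Schwarz,
$$
\begin{aligned}
|\langle N-\hat N,Y\rangle|
&\le\Big(\sum_{(i,J)}|J|^{1/2}\Big)^{1/2}\Big(\sum_{J\in\mathcal J}|J|^{-1/2}\|(N-\hat N)\mathbf 1_J\|_2^2\Big)^{1/2}\\
&\le\big(V\sqrt{r'\rho m}\big)^{1/2}(\theta\rho V)^{1/2}\ \le\ \rho V(\theta^2r'm)^{1/4}.
\end{aligned}\tag{9}
$$

**Step 3: the predictor.** Let $t_0=\max(0,\lfloor\log_2m_0\rfloor)$. For $1\le t\le t_0$, choose a $2^t$-cover $Y^t$ maximizing $\langle\hat N,Y^t\rangle$. Let each row of $Q^t$ be uniform on the support of that row of $Y^t$, or on all tokens if the support is empty. Output
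$$Q=\frac1{t_0+1}\Big(U+\sum_{t=1}^{t_0}Q^t\Big).$$
With $\kappa=\rho(t_0+1)$, we have $Q_{ij}\ge1/(\kappa V)$ and $Q_{ij}\ge Y^t_{ij}/(\kappa2^t)$.

Draw $(i,j)$ from $N/V$. Put $X=-\log_2P_{ij}$ and $X'=-\log_2(\kappa Q_{ij})\le\log_2V$. Step 1, the choice of $Y^t$ and (9) give
$$\Pr[X'>t]\le1-\frac{\langle N,Y^t\rangle}V\le\Pr[X\ge t]+2\rho(\theta^2r'2^t)^{1/4}\qquad(1\le t\le t_0).$$
The error terms grow geometrically and are at most $2\rho$, so their sum is $O(1)$. Hence
$$\mathbb EX'\le1+\sum_{t=1}^{t_0}\Pr[X'>t]+(\log_2V-t_0)\le\mathbb EX+\log_2\frac V{2^{t_0}}+C.$$

Since $V/2^{t_0}\le2\max(1,V\theta^2r')$, we conclude that
$$\mathcal L_N(Q)-\mathcal L_N(P)\le\log_+(V\theta^2r')+\log\kappa+C\le\log_+\frac{Vr'}{D^2}+4\log\ell+C.$$
This holds for all $P$ in the class whenever (2) holds. Otherwise, which has probability at most $1/V$, the loss is still at most $\log(\kappa V)$. ∎

### B.3 Proposition A.4

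**Step 1: the distribution.** Choose the token partition and the labels $a=(a_{ig})$ uniformly and independently, subject to the size constraints. This gives a pattern $S$.

Independently, include each pair $(i,j)$ in a set $\Omega$ with probability $p=\min(1,80\tau\ell)$. Call $\Omega$ *regular* if each row and column contains at most $2pV$ of its pairs. By the scalar Chernoff bound, this fails with probability at most $V^{-3}$.

For regular $\Omega$, the matrix $\mathbf 1_\Omega/(2pV)$ has row and column sums at most 1. Complete it to a balanced matrix $F$ by adding $xy^\top/\|x\|_1$, where $x,y$ are its row and column deficits. Add nothing if the deficits vanish.

Let $\mathcal Z$ be the space of matrices supported on $\Omega$ with zero row and column sums. Draw $\Xi$ from the centered Gaussian on $\mathcal Z$ with covariance $\nu^2I$, where $\nu=1/(6pV\sqrt\ell)$. Put
$$N^\circ=(1-\varepsilon)S+\varepsilon(F+\Xi).$$
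Each entry of $\Xi$ has variance at most $\nu^2$. So $\max_{i,j}|\Xi_{ij}|\le1/(2pV)$ except with probability at most $2V^{-5/2}$, and then $F+\Xi$ is balanced.

Set $N=N^\circ$ if $\Omega$ is regular and this entrywise bound holds. Otherwise set $N=S$. In either case, $N$ is an $(r,K,\varepsilon)$-language. Its distribution does not depend on $(H,W)$.

**Step 2: the noise can imitate the pattern.** Fix $(H,W)$ of leverage at most $\tau$. Define an orthogonal projection on matrices by
$$\Pi X=X-(I-\Pi_{\mathcal H})X(I-\Pi_{\mathcal W}).$$
The matrix $\Pi X$ determines $XW$, $X^\top H$, and the row and column sums of $X$. Also $\|\Pi(e_ie_j^\top)\|_F^2\le2\tau$.

Let $\Pi_\Omega$ set the entries outside $\Omega$ to zero. On the range of $\Pi$, the operator $\Pi\Pi_\Omega\Pi$ is a sum of independent positive semidefinite operators of norm at most $2\tau$, and its mean is $pI$. By Fact 3, its least eigenvalue is at least $p/2$ except with probability $V^{-3}$. For $p=1$ this holds with certainty. Fix a regular $\Omega$ with this property, and allow the decoder to know it.

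Let $\Delta=S-U$ and
$$Z=\Pi_\Omega(\Pi\Pi_\Omega\Pi)^{-1}\Pi\Delta.$$
Then $Z$ is supported on $\Omega$ and $\Pi Z=\Pi\Delta$. The row and column sums of $\Delta$ vanish, so $Z\in\mathcal Z$. Moreover,
$$\|Z\|_F^2=\langle\Pi\Delta,(\Pi\Pi_\Omega\Pi)^{-1}\Pi\Delta\rangle\le\frac2p\|\Pi\Delta\|_F^2.$$

The law of $\Delta$ is invariant under row permutations, and $\|\Delta\|_F^2=K-1$. Hence $\mathbb E\Delta\Delta^\top=\frac{K-1}{V-1}(I-U)$. Since $\dim\mathcal H\le\tau V$,
$$\mathbb E\|\Pi_{\mathcal H}\Delta\|_F^2=\frac{(K-1)(\dim\mathcal H-1)}{V-1}\le K\tau.$$
The same argument bounds $\mathbb E\|\Delta\Pi_{\mathcal W}\|_F^2$. Thus $\mathbb E\|\Pi\Delta\|_F^2\le2K\tau$, and $\mathbb E\|Z\|_F^2\le4K\tau/p$.

**Step 3: the pass carries little information.** We have
$$\Pi N^\circ=\Pi\big((1-\varepsilon)U+\varepsilon F\big)+\varepsilon\,\Pi\Big(\Xi+\frac{1-\varepsilon}\varepsilon Z\Big).$$
Given $S$, compare this with the reference law obtained by deleting the $Z$ term. The reference law does not depend on $S$. By the Gaussian shift formula and data processing, the relative entropy is at most $\|Z\|_F^2/(2\varepsilon^2\nu^2)$.

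Let $\mathcal O$ consist of $\Pi N^\circ$, the token partition and the decoder's randomness. The last two are independent of $a$. Mutual information is at most the average relative entropy to any fixed reference law, so
$$I(a;\mathcal O)\le\frac{2K\tau}{p\varepsilon^2\nu^2}=\frac{72K\tau pV^2\ell}{\varepsilon^2}\le\frac{CK\tau^2V^2\ell^2}{\varepsilon^2}. \tag{10}$$

**Step 4: from information to loss.** Write $\operatorname{Ent}$ for Shannon entropy and put $m=V/K$. The bounds $V!\ge(V/e)^V$ and $m!\le e\sqrt m\,(m/e)^m$ give
$$\frac{\operatorname{Ent}(a)}{rV}=\frac1V\log\frac{V!}{(m!)^K}\ge\log K-\frac{1+\frac12\log m}{m}\ge\log K-\sqrt{K/V}.$$

A token from row $i$ of $S$ is drawn by choosing $g$ uniformly and then a uniform token in $J_{g,a_{ig}}$. Given the partition, this token determines $g$ and $a_{ig}$. Its conditional entropy given $\mathcal O$ is therefore
$$\log\frac VK+\frac1r\sum_g\operatorname{Ent}(a_{ig}\mid\mathcal O).$$
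By Gibbs' inequality and subadditivity of entropy, every predictor $Q^\circ$ computed from $\mathcal O$ satisfies
$$\mathbb E\,\mathcal L_S(Q^\circ)\ge\log\frac VK+\frac{\operatorname{Ent}(a)-I(a;\mathcal O)}{rV}\ge\log V-\sqrt{K/V}-\frac{I(a;\mathcal O)}{rV}. \tag{11}$$

**Step 5: removing the exceptional events.** Extend the decoder arbitrarily to observations that come from no balanced language. Replace its output $Q$ by $(1-1/V)Q+U/V$. This increases $\mathcal L_S$ by at most $2/V$ and bounds it by $2\ell$.

For the fixed $\Omega$, the observations of $N$ and $N^\circ$ differ with probability at most $2V^{-5/2}$. So (11) holds for the original output $Q$ on $N$, up to an error $O(\ell/V)$. The excluded sets $\Omega$ have probability at most $2V^{-3}$ and contribute nonnegative loss. Averaging over $\Omega$ therefore costs at most another $O(\ell/V)$.

Finally, $N\ge(1-\varepsilon)S$ entrywise, so $\mathcal L_N(Q)\ge(1-\varepsilon)\mathcal L_S(Q)$. Combining this with (10), (11) and $\ell/V\le\sqrt{K/V}$ proves (3). ∎
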